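\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{deff}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\W}{\mathcal{W}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Convergence Conditions for Distributed Resource Allocation in Decode-and-Forward Relay Networks with a Finite Channel Update Period}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the distributed power and channel allocation algorithm of Sun \emph{et al.} for decode-and-forward (DF) relay networks. The algorithm runs a proximal dual iteration on the powers and reallocates the channels every $K$ iterations. Its known convergence theorem requires small proximal weights and a large $K$, and the proof treats the powers as having converged between channel updates. We analyze finite $K$ under a weaker condition on the dual step-sizes, and show that either requirement can be removed in the following sense. First, for every network and arbitrary proximal weights, the algorithm converges geometrically once $K$ exceeds a finite threshold that does not depend on the initial point. Second, if the weights are small and the links competing for channel resources have signal-to-noise ratios above 0~dB at the optimum, the algorithm converges with $K=1$, that is, with a single layer of iterations. The two requirements cannot be removed together: for every $K$ and every proximal weight, we construct a network on which the algorithm oscillates forever.
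\end{abstract}

\section{Introduction}

In a decode-and-forward (DF) relay network, sources and relays divide their power among many candidate links, while control nodes divide the channel resources among the same links. The joint throughput maximization problem is convex. However, the DF rate is not strictly concave in the powers, so plain dual decomposition may fail to produce a feasible power allocation.

Lin and Shroff \cite{Lin06} handled a similar difficulty in multi-path routing with a proximal algorithm whose dual iterations need not be run to convergence. Sun, Mao, Zhong, Xiao, Zhou, and Shroff \cite{Sun12} applied this iteration to the powers of a DF relay network and added an exact channel allocation step every $K$ iterations. Theorem~1 of \cite{Sun12} asserts that the resulting Algorithm~$\mathcal A$ converges if the proximal weights are small enough, the dual step-sizes obey an explicit bound, and $K$ is sufficiently large. In terms of the normalized step-size $\rho$ defined in \eqref{rho} below, the bound implies $\rho\le 1/2$. The proof regards the algorithm as exact block coordinate ascent. Bounded $K$ is examined there by simulation, and weaker convergence conditions are left as a question.

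For a \emph{fixed} channel allocation, the power iteration is now well understood. Zhang \emph{et al.} \cite{Zhang13} proved convergence for coordinated multipoint rates with step-sizes reaching $\rho=2/3$. The iteration is also a case of the primal-dual fixed-point algorithm of Chen, Huang, and Zhang \cite{CHZ16}, whose Theorem~3.1 gives, after a diagonal scaling, convergence for arbitrary proximal weights and $\rho<1$. These results do not cover the channel step, which changes the objective of the power iteration and moves its saddle points. Chen and Loris \cite{CL19} analyzed nested primal-dual iterations with a fixed number of warm-started inner steps, but their outer iteration is a proximal gradient method rather than an exact maximization over a second block.

In this paper, we study the complete Algorithm~$\mathcal A$, without modifying it. Our contributions are the following:
\begin{itemize}
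\item We remove the requirement of small proximal weights. For every network and all parameters with $\rho<1$, there is a finite $K_0$ such that the algorithm converges geometrically, from every initial point, whenever $K\ge K_0$ (Theorem~\ref{thm1}).
\item We show that the inner layer of iterations can be dropped. Suppose that the links competing for channel resources have signal-to-noise ratio (SNR) above 0~dB at the optimum. If the weights are small and $\rho$ is bounded away from~1, the algorithm converges with $K=1$ from every initial point (Theorem~\ref{thm2}). A simple test on the channel gains and budgets implies the SNR condition (Corollary~\ref{cor1}).
\item We show that no period works universally. For every $K$ and every proximal weight, there is a network on which the algorithm fails to converge, although the step-size bound of \cite{Sun12} holds (Theorem~\ref{thm3}).
\end{itemize}

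Our starting point is the energy estimate of \cite[Lemmas 3.1 and 3.2]{CHZ16}, which we adapt to a reference point with a different channel allocation. Theorem~\ref{thm1} combines it with Hoffman's bound \cite{Hoffman52}, in the manner of Luo and Tseng \cite{LT92}. For Theorem~\ref{thm2}, we observe that the channel step acts multiplicatively and add a relative entropy to the energy. Such potentials are classical for multiplicative algorithms \cite{Arimoto72,IST94}. The new ingredients are an exact identity that gives the potential the right sign above 0~dB, and an argument that only finitely many iterations fall outside the region where the sign is known.

Section~\ref{sec:model} gives the model and its optimality conditions. Section~\ref{sec:alg} contains the algorithm and the convergence analysis. Section~\ref{sec:disc} discusses the scope of the results, and Section~\ref{sec:con} concludes. The technical proofs are in the Appendix.

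\section{System Model and Problem Formulation}\label{sec:model}

We use the model of \cite{Sun12}, with one index $i$ for both the direct transmission (DT) links and the DF relay links. A DT link has power variable $P_i=P_i^s$, and a DF link has $P_i=(P_i^s,P_i^r)$. All channel gains $g$ are positive. Define
\begin{align*}
\text{DT:}\quad&u_i(P_i)=g_i^{s,d}P_i^s,&&\kappa_i=1/\ln2,\\
\text{DF:}\quad&u_i(P_i)=2\min\{g_i^{s,r}P_i^s,\ g_i^{s,d}P_i^s+g_i^{r,d}P_i^r\},&&\kappa_i=1/(2\ln2).
\end{align*}
With channel resource $\theta_i$, link $i$ achieves the rate $r_i(u_i(P_i),\theta_i)$, where $r_i(u,\theta)=\kappa_i\theta\ln(1+u/\theta)$. We call $s_i=u_i(P_i)/\theta_i$ the \emph{SNR} of the link.

The links are partitioned into sets $\mathcal I_t$, one for each control node $t$. For given $\theta_{\min}>0$, the set of channel allocations is
\[
\W=\Big\{\theta:\ \theta_i\ge\theta_{\min}\ \forall i,\quad \textstyle\sum_{i\in\mathcal I_t}\theta_i\le\beta_t\ \forall t\Big\},
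\]
which is assumed nonempty. Let $b>0$ be the vector of power budgets of the sources and relays. Let $E_{ln}=1$ if the $n$th power variable is drawn from budget $l$, and $E_{ln}=0$ otherwise. Each column of $E$ contains exactly one~1, and we delete zero rows. The resource allocation problem is
\[
(\mathrm P)\qquad \max\ R(P,\theta)=\sum_ir_i(u_i(P_i),\theta_i)\quad\text{s.t.}\quad P\ge0,\ EP\le b,\ \theta\in\W .
\]
Its optimal value is $R^*$. Products and quotients of vectors are componentwise, $|\cdot|$ is the Euclidean norm, and $|x|_M^2=x^TMx$.

The partial derivatives of $r_i$ with respect to $u$ and $\theta$ depend only on the SNR. They are
\[
p_i(s)=\frac{\kappa_i}{1+s},\qquad \omega_i(s)=\kappa_i\Big[\ln(1+s)-\frac{s}{1+s}\Big].
\]
For scalars $\theta>0$ and $s,s'\ge0$, direct computation gives
\begin{equation}\label{tan}
r_i(\theta s,\theta)=p_i(s')\theta s+\omega_i(s')\theta-\theta B_i(s,s'),
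\end{equation}
where
\[
B_i(s,s')=\kappa_i\Big[\frac{1+s}{1+s'}-1-\ln\frac{1+s}{1+s'}\Big]\ge0 .
\]
On bounded sets, $B_i(s,s')$ is at least a positive multiple of $(s-s')^2$.

Given a price vector $y$, a point $P\ge0$ with SNR vector $s=u(P)/\theta$ maximizes $R(\cdot,\theta)-\ip y\cdot$ over the nonnegative orthant if and only if, for every $i$,
\begin{equation}\label{sup}
\ip{y_i}{P_i'}\ge p_i(s_i)u_i(P_i')\quad\forall P_i'\ge0,\qquad\text{with equality at }P_i'=P_i .
\end{equation}
Sufficiency follows from \eqref{tan}. For necessity, move from $P_i$ toward $P_i'$ and use the concavity of $u_i$ to get $p_i(s_i)[u_i(P_i')-u_i(P_i)]\le\ip{y_i}{P_i'-P_i}$. The choices $P_i'=0$ and $P_i'=2P_i$ give the equality in \eqref{sup}, and the inequality follows.

Let $\pi_i(y_i)$ be the minimum of $\ip{y_i}{\xi}$ over the vertices $\xi$ of the polyhedron $\{P_i\ge0:u_i(P_i)\ge1\}$. The inequality in \eqref{sup} is equivalent to $y_i\ge0$ and $\pi_i(y_i)\ge p_i(s_i)$. Considering the cases $s_i=0$ and $s_i>0$, we see that \eqref{sup} implies
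\begin{equation}\label{pi}
p_i(s_i)=\min\{\kappa_i,\pi_i(y_i)\}.
\end{equation}
The right side is Lipschitz in $y_i$ and does not involve $\theta$.

\begin{deff}
A pair $(P,\nu)\ge0$ is a \emph{stationary point} for $\theta\in\W$ if $EP\le b$, $\ip\nu{b-EP}=0$, and \eqref{sup} holds with $y=E^T\nu$. The set of these points is $Z(\theta)$.
\end{deff}

By Lagrangian duality, $Z(\theta)$ is nonempty, and its power components are the optimal power allocations for $\theta$. Let $v(\theta)$ be their rate. Since $r_i$ is increasing and strictly concave in $u$, they all have the same vector $u(P)=u^\theta$. Write $s^\theta=u^\theta/\theta$, $p^\theta=p(s^\theta)$, and $\omega^\theta=\omega(s^\theta)$. If $\nu$ is the multiplier of a point of $Z(\theta)$, every feasible $(P',\theta')$ satisfies
\begin{align}
\ip{p^\theta}{u(P')}&\le\ip\nu b=\ip{p^\theta}{u^\theta},\label{lin}\\
R(P',\theta')&\le v(\theta)+\ip{\omega^\theta}{\theta'-\theta}-\sum_i\theta_i'B_i\big(u_i(P_i')/\theta_i',\,s_i^\theta\big).\label{up}
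\end{align}
Here \eqref{lin} follows from \eqref{sup}, and \eqref{up} from \eqref{tan} and \eqref{lin}.

By \eqref{up} and first-order optimality in $\theta$, we have $v(\theta^*)=R^*$ if and only if $\theta^*$ maximizes $\ip{\omega^{\theta^*}}\cdot$ over $\W$. If in addition $(P^*,\nu^*)\in Z(\theta^*)$, we call $(P^*,\nu^*,\theta^*)$ an \emph{optimal triple}. Inequality \eqref{up} also shows that all optimal solutions of (P) have the same SNR vector $s^*$. We put $p^*=p(s^*)$ and $\omega^*=\omega(s^*)$.

\section{Distributed Resource Allocation}\label{sec:alg}

\subsection{Distributed Resource Allocation Algorithm}

Let $V=\operatorname{diag}(c_n)$ contain the positive proximal weights and $A=\operatorname{diag}(\alpha_l)$ the positive dual step-sizes. Define
\[
L(P,Q,\theta;\nu)=R(P,\theta)-\tfrac12|P-Q|_V^2-\ip\nu{EP-b}.
\]

\textbf{Algorithm $\mathcal A$} \cite{Sun12}: Start from $Q(0)\ge0$, $\nu(0)\ge0$, and $\theta(0)\in\W$. Iteration $k$ has three steps.
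\begin{enumerate}
\item Compute $x(k)=\arg\max_{P\ge0}L(P,Q(k),\theta(k);\nu(k))$ and
\[
\nu(k+1)=\big[\nu(k)+A(Ex(k)-b)\big]^+ .
\]
\item Compute $Q(k+1)=\arg\max_{P\ge0}L(P,Q(k),\theta(k);\nu(k+1))$.
\item If $K$ divides $k+1$, let $\theta(k+1)$ be any maximizer of $R(Q(k+1),\cdot)$ over $\W$. Otherwise, let $\theta(k+1)=\theta(k)$.
\end{enumerate}
Each step needs only local information \cite{Sun12}. We measure the step-sizes by
\begin{equation}\label{rho}
\rho=\max_l\ \alpha_l\sum_{n:E_{ln}=1}\frac1{c_n}.
\end{equation}
The condition in \cite{Sun12} is $\max_l\alpha_l\le\min_nc_n/(2S)$, where $S$ is the largest row sum of $E$. It implies $\rho\le1/2$.

\subsection{Convergence Analysis of Algorithm $\mathcal A$}

We say that Algorithm~$\mathcal A$ \emph{converges to an optimal solution} if $(Q(k),\nu(k))$ has a limit $(P^*,\nu^*)$, and $(P^*,\theta^*)$ solves (P) for every limit point $\theta^*$ of $\theta(k)$. The channel allocation then converges at each control node that carries a positive rate, because the maximizer of $R(P^*,\cdot)$ is unique there. At the other control nodes, it does not affect the optimal rate.

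\begin{thm}\label{thm1}
Let the proximal weights be arbitrary, and let $\rho<1$. There is a finite $K_0$, depending only on the network, $V$, and $A$, such that Algorithm~$\mathcal A$ converges to an optimal solution for every $K\ge K_0$ and every initial point. Both $(Q(k),\nu(k))$ and $R(Q(k),\theta(k))$ converge geometrically.
\end{thm}

\begin{deff}
Control node $t$ is \emph{idle} if $s_i^*=0$ for all $i\in\mathcal I_t$. A link $i$ of a non-idle control node $t$ is \emph{competitive} if $\omega_i^*=\max_{j\in\mathcal I_t}\omega_j^*$. The set of competitive links is $\mathcal C$.
\end{deff}

At a non-idle control node, only competitive links can receive more than $\theta_{\min}$ in an optimal solution. The next theorem places no condition on the remaining links.

\begin{thm}\label{thm2}
Suppose that $s_i^*>1$ for all $i\in\mathcal C$, and let $0<\bar\rho<1$. There is $c_0>0$, depending only on the network and $\bar\rho$, such that if $\max_nc_n\le c_0$ and $\rho\le\bar\rho$, then Algorithm~$\mathcal A$ with $K=1$ converges to an optimal solution from every initial point.
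\end{thm}

\begin{cor}\label{cor1}
For a source $l$, let $\beta^{(l)}$ be the sum of $\beta_t$ over the control nodes that manage its links. Suppose that every control node manages a DT link $m$ whose source $l$ satisfies $g_m^{s,d}b_l>2\beta^{(l)}$. Then the SNR condition of Theorem~\ref{thm2} holds.
\end{cor}
\begin{IEEEproof}
Take an optimal triple. Complementary slackness and \eqref{sup} give $\nu_l^*b_l\le\sum_ip_i^*u_i(P_i^*)\le\beta^{(l)}/\ln2$, where the sum is over the links of source $l$. Also, $p_m^*g_m^{s,d}\le\nu_l^*$. Hence $1+s_m^*\ge g_m^{s,d}b_l/\beta^{(l)}>2$. A competitive link $i$ of the same control node has $\omega_i^*\ge\omega_m^*$ and $\kappa_i\le\kappa_m$, so $s_i^*\ge s_m^*>1$.
\end{IEEEproof}

\begin{thm}\label{thm3}
For every $K\ge1$ and $c>0$, there are a network with two DT links and $S=1$, and an initial point, for which Algorithm~$\mathcal A$ with $c_n=c$ and $\alpha_l=c/2$ does not converge. The power $Q_1(k)$ of the first link is zero infinitely often and exceeds five times its budget infinitely often.
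\end{thm}

Theorem~\ref{thm3} is proved in Appendix~\ref{app:osc}. The other two theorems rest on an estimate for Steps 1) and 2). Write $z=(Q,\nu)$ and $\|z\|^2=|Q|_V^2+|\nu|_{A^{-1}}^2$. Distances to $Z(\theta)$ are taken in this norm. For one iteration $(Q,\nu)\mapsto(x,\nu^+,Q^+)$ with channel allocation $\theta$, define
\[
d=|x-Q|_V^2+|x-Q^+|_V^2+|\nu^+-\nu|_{A^{-1}}^2,\qquad\gamma=(1-\sqrt\rho)/2 .
\]
Let $u^+=u(Q^+)$, $s^+=u^+/\theta$, $p^+=p(s^+)$, and $\omega^+=\omega(s^+)$. Define $u^x,s^x,p^x,\omega^x$ from $x$ in the same way.

\begin{lem}\label{lem1}
Let $\hat\theta\in\W$ and $\hat z\in Z(\hat\theta)$, and write $\hat u,\hat s,\hat p,\hat\omega$ for $u^{\hat\theta},s^{\hat\theta},p^{\hat\theta},\omega^{\hat\theta}$. Then
\begin{align}
\tfrac12\|z^+-\hat z\|^2-\tfrac12\|z-\hat z\|^2+\gamma d
&\le\ip{p^+-\hat p}{u^+-\hat u}+\ip{p^x-\hat p}{u^x-u^+}\label{e1}\\
&\le\ip\theta{\hat\omega-\omega^+}+\ip{\hat p-p^+}{\hat u}\label{e2}\\
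&=\ip{\hat\theta-\theta}{\omega^+-\hat\omega}-\sum_i\hat\theta_iB_i(\hat s_i,s_i^+).\label{e3}
\end{align}
Moreover,
\begin{equation}\label{e0}
\tfrac12\|z^+\|^2-\tfrac12\|z\|^2+\gamma d\le2\sum_i\kappa_i\theta_i-\ip{\nu^+}b .
\end{equation}
\end{lem}
The proof is in Appendix~\ref{app:1}.

\subsection{Arbitrary Proximal Weights}

In this subsection, $\rho<1$. Constants may depend on the network, $V$, and $A$, but not on $K$, $\theta$, or the initial point.

\begin{lem}\label{lem2}
There are $M<\infty$, $q<1$, and $C<\infty$ such that:
\begin{enumerate}
\item[(a)] Every trajectory enters the ball $\|z\|\le M$ and then stays in it.
\item[(b)] If $\|z\|\le M$, one iteration with allocation $\theta$ gives $\dist(z^+,Z(\theta))\le q\dist(z,Z(\theta))$.
\item[(c)] For each $\theta\in\W$, there is an optimal $\theta^*$ with $|\theta-\theta^*|^2\le C(R^*-v(\theta))$.
\end{enumerate}
\end{lem}

At the start of the $n$th period, we measure the channel error and the power error by
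\[
f_n=R^*-v(\theta(nK)),\qquad e_n=\dist\big(z(nK),Z(\theta(nK))\big).
\]

\begin{lem}\label{lem3}
There are $C_1,C_2>0$ such that, whenever $\|z(nK)\|\le M$,
\[
(1+C_1)f_{n+1}+e_{n+1}^2\le C_1f_n+C_2q^{2K}e_n^2 .
\]
\end{lem}
These lemmas are proved in Appendices~\ref{app:2} and~\ref{app:3}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Choose $K_0$ with $C_2q^{2K_0}\le C_1/(1+C_1)$. Once the trajectory is in the ball, $(1+C_1)f_n+e_n^2$ shrinks by the factor $C_1/(1+C_1)$ in each period.

During period $n$, \eqref{e3} with $\hat\theta=\theta(nK)$ shows that the distance to any point of $Z(\theta(nK))$ does not increase. Hence $\|z(k)-z(nK)\|\le2e_n$ for $nK\le k\le(n+1)K$, so $z(k)$ converges geometrically. Its limit $(P^*,\nu^*)$ has a feasible $P^*$, because $e_n\to0$. For $nK\le k<(n+1)K$, we also have $|R(Q(k),\theta(k))-R^*|\le f_n+Ce_n$. Thus the rates converge geometrically, and $R(P^*,\theta^*)=R^*$ for every limit point $\theta^*$.
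\end{IEEEproof}

\subsection{A Single Layer of Iterations}

In this subsection, $K=1$, $\rho\le\bar\rho$, and $s_i^*>1$ for $i\in\mathcal C$. We decrease $\gamma$ to $(1-\sqrt{\bar\rho})/2$ and put $\bar c=\max_nc_n$. Constants now depend only on the network and $\bar\rho$. A subscript $k$ marks a quantity of iteration $k$.

Let $\W^*$ be the set of maximizers of $\ip{\omega^*}\cdot$ over $\W$. Thus $\theta\in\W^*$ if and only if each non-idle control node uses all of $\beta_t$ and gives $\theta_{\min}$ to its non-competitive links. For an optimal triple, define
\[
\Phi_k=\tfrac12\|z(k)-(P^*,\nu^*)\|^2,\qquad
D(\theta)=\sum_{i\in\mathcal C}w_i\Big[\theta_i-\theta_i^*-\theta_i^*\ln\frac{\theta_i}{\theta_i^*}\Big]\ge0,
\]
where $w_i=\kappa_i\big(s_i^*/(1+s_i^*)\big)^2$. Given $\varepsilon>0$, call iteration $k$ \emph{good} if $|s_k^+-s^*|\le\varepsilon$ and $|s_k^x-s^*|\le\varepsilon$, and \emph{bad} otherwise.

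\begin{lem}\label{lem4}
There are $\varepsilon,\eta>0$ and an integer $N_0$ such that, for all sufficiently small $\bar c$:
\begin{enumerate}
\item[(a)] If iterations $k-N_0,\dots,k-1$ are good, then $\theta(k)\in\W^*$.
\item[(b)] If iteration $k$ is good and $\theta(k)\in\W^*$, then for every optimal triple,
\begin{equation}\label{lyap}
\Phi_{k+1}+D(\theta(k+1))\le\Phi_k+D(\theta(k))-\tfrac\gamma2d_k-\eta|s_k^+-s^*|^2 .
\end{equation}
\end{enumerate}
\end{lem}

\begin{lem}\label{lem5}
Fix an optimal triple, $\varepsilon>0$, and $H>0$. There is an integer $N$ such that, for all sufficiently small $\bar c$, $\Phi$ decreases by at least $H$ over any $N$ consecutive iterations that include a bad one.
\end{lem}
In both lemmas, the threshold for $\bar c$ is independent of the initial point. The proofs are in Appendices~\ref{app:4} and~\ref{app:5}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
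Fix an optimal triple. Since $\ip\theta{\omega^*}\le\ip{\theta^*}{\omega^*}$ on $\W$, \eqref{e2} gives
\begin{equation}\label{crude}
\Phi_{k+1}-\Phi_k+\gamma d_k\le R^*-\ip{\theta(k)}{\omega_k^+}\le R^* .
\end{equation}
Take $\varepsilon$ and $N_0$ from Lemma~\ref{lem4}. In a run of consecutive good iterations, apply \eqref{crude} to the first $N_0$ and \eqref{lyap} to the rest. However long the run is, $\Phi$ increases by at most $H_0=N_0R^*+\max_\W D$.

Apply Lemma~\ref{lem5} with $H=H_0+1$, and choose $c_0$ so that both lemmas hold. Divide time into blocks of length $N$. A block containing a bad iteration, together with the run of good blocks just before it, decreases $\Phi$ by at least~1. Since $\Phi\ge0$, there are only finitely many bad iterations. Hence, for all large $k$, we have $\theta(k)\in\W^*$, and \eqref{lyap} holds for every optimal triple.

It follows that $z(k)$ is bounded, $d_k\to0$, and $s_k^+\to s^*$. Let $(\tilde P,\tilde\nu,\tilde\theta)$ be the limit of a subsequence of $(Q(k),\nu(k),\theta(k))$. Along it, $x(k)$ and $Q(k+1)$ tend to $\tilde P$, and $\nu(k+1)$ tends to $\tilde\nu$. Passing to the limit in the dual update and in the optimality condition \eqref{sup} of Step~2) gives $(\tilde P,\tilde\nu)\in Z(\tilde\theta)$ and $s^{\tilde\theta}=s^*$. As $\tilde\theta\in\W^*$, the limit is an optimal triple. For this triple, $\Phi_k+D(\theta(k))$ is eventually nonincreasing and tends to zero along the subsequence. Hence $z(k)\to(\tilde P,\tilde\nu)$. Since the subsequence was arbitrary, $(\tilde P,\theta^*)$ is optimal for every limit point $\theta^*$ of $\theta(k)$.
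\end{IEEEproof}

\section{Discussions}\label{sec:disc}

Theorem~\ref{thm1} contains Theorem~1 of \cite{Sun12}. It drops the smallness of the weights, enlarges the range of step-sizes, and gives a rate for finite $K$. Theorem~\ref{thm3} shows that its threshold $K_0$ must depend on the network. Neither $K_0$ nor $c_0$ is computed explicitly: the former involves Hoffman constants, and the latter comes from compactness arguments.

The value 0~dB arises because the marginal value of channel resources, $\omega_i(s)$, is concave exactly for $s\ge1$. We have not shown that this condition is necessary. The network of Theorem~\ref{thm3} has low SNR, but it is chosen after $c$. It therefore does not decide whether $K=1$ can fail on a fixed low-SNR network for arbitrarily small weights. Our positive results also do not cover the periods $1<K<K_0$.

\section{Conclusion}\label{sec:con}

We have analyzed the distributed resource allocation algorithm of \cite{Sun12} with a finite channel update period. For $\rho<1$ and arbitrary proximal weights, a sufficiently long finite period gives geometric convergence. For small weights and $\rho$ bounded away from~1, the channels can be updated at every iteration, provided that the competitive links operate above 0~dB. Without conditions of this kind, every fixed period can lead to permanent oscillation.

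\begin{thebibliography}{9}
\bibitem{Lin06} X. Lin and N. B. Shroff, ``Utility maximization for communication networks with multipath routing,'' \emph{IEEE Trans. Autom. Control}, vol.~51, no.~5, 2006.
\bibitem{Sun12} Y. Sun, Z. Mao, X. Zhong, Y. Xiao, S. Zhou, and N. B. Shroff, ``Optimal distributed resource allocation for decode-and-forward relay networks,'' arXiv:1201.0320, 2012.
\bibitem{Zhang13} X. Zhang, Y. Sun, X. Chen, S. Zhou, J. Wang, and N. B. Shroff, ``Distributed power allocation for coordinated multipoint transmissions in distributed antenna systems,'' \emph{IEEE Trans. Wireless Commun.}, 2013, arXiv:1303.0415.
\bibitem{CHZ16} P. Chen, J. Huang, and X. Zhang, ``A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions,'' \emph{Fixed Point Theory Appl.}, 2016:54, arXiv:1512.09235.
\bibitem{CL19} J. Chen and I. Loris, ``On starting and stopping criteria for nested primal-dual iterations,'' arXiv:1806.07677, 2018.
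\bibitem{Hoffman52} A. J. Hoffman, ``On approximate solutions of systems of linear inequalities,'' \emph{J. Res. Nat. Bur. Standards}, vol.~49, no.~4, 1952.
\bibitem{LT92} Z.-Q. Luo and P. Tseng, ``On the linear convergence of descent methods for convex essentially smooth minimization,'' \emph{SIAM J. Control Optim.}, vol.~30, no.~2, 1992.
\bibitem{Arimoto72} S. Arimoto, ``An algorithm for computing the capacity of arbitrary discrete memoryless channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~18, no.~1, 1972.
\bibitem{IST94} A. N. Iusem, B. F. Svaiter, and M. Teboulle, ``Entropy-like proximal methods in convex programming,'' \emph{Math. Oper. Res.}, vol.~19, no.~4, 1994.
\end{thebibliography}

\appendix

The letters $C$ and $\eta$ denote positive constants that may change from line to line. Their dependence on the data is as stated before each lemma.

\subsection{Proof of Lemma~\ref{lem1}}\label{app:1}

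Put $y^x=E^T\nu+V(x-Q)$ and $y^+=E^T\nu^++V(Q^+-Q)$. By optimality in Steps 1) and 2), \eqref{sup} holds for the pairs $(x,y^x)$ and $(Q^+,y^+)$. The dual update gives
\begin{equation}\label{dual}
Ex-b\le A^{-1}(\nu^+-\nu),\qquad\ip{\nu^+}{Ex-b-A^{-1}(\nu^+-\nu)}=0 .
\end{equation}
Let $\hat z=(\hat P,\hat\nu)$ be either the given stationary point or $(0,0)$. In both cases, $\ip{\hat\nu}{b-E\hat P}=0$. Expanding the squares and using \eqref{dual}, we get
\begin{align*}
\tfrac12|Q^+-\hat P|_V^2-\tfrac12|Q-\hat P|_V^2&=\ip{V(Q^+-Q)}{x-\hat P}+\tfrac12|x-Q^+|_V^2-\tfrac12|x-Q|_V^2,\\
\tfrac12|\nu^+-\hat\nu|_{A^{-1}}^2-\tfrac12|\nu-\hat\nu|_{A^{-1}}^2&\le\ip{\nu^+-\hat\nu}{E(x-\hat P)}-\ip{\nu^+}{b-E\hat P}-\tfrac12|\nu^+-\nu|_{A^{-1}}^2 .
\end{align*}
The matrix $A^{1/2}EV^{-1}E^TA^{1/2}$ is diagonal with largest entry $\rho$. Therefore,
\begin{align*}
\ip{y^+-y^x}{x-Q^+}&=\ip{E^T(\nu^+-\nu)}{x-Q^+}-|x-Q^+|_V^2\\
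&\le\tfrac{\sqrt\rho}2|\nu^+-\nu|_{A^{-1}}^2+\big(\tfrac{\sqrt\rho}2-1\big)|x-Q^+|_V^2 .
\end{align*}
Adding the three relations shows that the left side of \eqref{e1} is at most
\begin{equation}\label{gen}
\ip{y^+}{Q^+-\hat P}+\ip{y^x}{x-Q^+}-\ip{E^T\hat\nu}{x-\hat P}-\ip{\nu^+}{b-E\hat P}.
\end{equation}

For $\hat z=0$, \eqref{sup} bounds \eqref{gen} by $\ip{p^+}{u^+}+\ip{p^x}{u^x}-\ip{\nu^+}b$. Since $sp_i(s)\le\kappa_i$, this proves \eqref{e0}.

For $\hat z\in Z(\hat\theta)$, \eqref{sup} bounds \eqref{gen} by
\[
\ip{p^+}{u^+-\hat u}+\ip{p^x}{u^x-u^+}-\ip{\hat p}{u^x-\hat u},
\]
which is the right side of \eqref{e1}. It also equals $\ip{p^+-p^x}{u^+}+\ip{p^x-\hat p}{u^x}+\ip{\hat p-p^+}{\hat u}$. By \eqref{tan}, the first two terms are at most $\ip\theta{\omega^x-\omega^+}$ and $\ip\theta{\hat\omega-\omega^x}$, respectively. This proves \eqref{e2}. Finally, \eqref{tan} gives
$\hat\theta_iB_i(\hat s_i,s_i^+)=(p_i^+-\hat p_i)\hat u_i+(\omega_i^+-\hat\omega_i)\hat\theta_i$, which proves \eqref{e3}.

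\subsection{Proof of Lemma~\ref{lem2}}\label{app:2}

We use Hoffman's bound \cite{Hoffman52}: for each matrix $G$, there is a constant $C$ such that the distance from any $z$ to $\{z':Gz'\le h\}$ is at most $C|(Gz-h)^+|$, for every $h$ for which this set is nonempty.

(a) Suppose that an iteration does not decrease $\|z\|^2$ by at least~1. Then \eqref{e0} bounds $d$ and $\nu^+$ by constants. The first part of \eqref{dual} then bounds $x\ge0$, and hence $Q^+$ is bounded. So there is $M$ such that every iteration either decreases $\|z\|^2$ by at least~1 or ends with $\|z^+\|\le M$. This proves (a).

(b) The set $Z(\theta)$ is the solution set of
\begin{equation}\label{poly}
P,\nu\ge0,\quad EP\le b,\quad u(P)\ge u^\theta,\quad\pi(E^T\nu)\ge p^\theta,\quad\ip\nu b\le\ip{p^\theta}{u^\theta}.
\end{equation}
Stationary points clearly satisfy \eqref{poly}. Conversely, \eqref{poly} implies
\[
\ip\nu b\ge\ip{E^T\nu}P\ge\ip{p^\theta}{u(P)}\ge\ip{p^\theta}{u^\theta}\ge\ip\nu b .
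\]
Equality holds throughout, so $u(P)=u^\theta$ and $(P,\nu)$ is stationary. Each $u_i$ and $\pi_i$ is a minimum of finitely many linear functions. Hence \eqref{poly} is a linear system whose matrix does not depend on $\theta$.

Let $\|z\|\le M$, so that $\|z^+\|\le M$. We have $|E^T\nu^+-y^+|\le C\sqrt d$. From \eqref{sup} and \eqref{dual},
\[
EQ^+\le b+C\sqrt d,\qquad\pi(E^T\nu^+)\ge p^+-C\sqrt d,\qquad\ip{\nu^+}b\le\ip{p^+}{u^+}+C\sqrt d .
\]
Thus $z^+$ violates \eqref{poly} by at most $C(\sqrt d+|s^+-s^\theta|)$, and Hoffman's bound gives
\[
\dist(z^+,Z(\theta))^2\le C\big(d+|s^+-s^\theta|^2\big).
\]
Now apply \eqref{e3} with $\hat\theta=\theta$ and with $\hat z$ the point of $Z(\theta)$ nearest to $z$. This gives
\[
\dist(z^+,Z(\theta))^2\le\dist(z,Z(\theta))^2-\eta\big(d+|s^+-s^\theta|^2\big).
\]
The last two inequalities prove (b).

(c) Let $P$ be optimal for $\theta$, and put $f=R^*-v(\theta)$. Inequality \eqref{up}, based at an optimal channel allocation, gives $|s^\theta-s^*|^2\le Cf$. The optimal solutions of (P) are exactly the feasible $(P',\theta')$ with
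\[
u(P')\ge s^*\theta',\qquad\sum_i\kappa_i\theta_i'\ln(1+s_i^*)\ge R^* .
\]
This is again a linear system. The point $(P,\theta)$ violates it by at most $f+C|s^\theta-s^*|\le C\sqrt f$, so Hoffman's bound proves (c).

\subsection{Proof of Lemma~\ref{lem3}}\label{app:3}

Write $\theta=\theta(nK)$, $\theta'=\theta((n+1)K)$, and $\tilde u=u(Q((n+1)K))$. Let
\[
e=\dist\big(z((n+1)K),Z(\theta)\big),\qquad\Delta=|\tilde u/\theta'-\tilde u/\theta| .
\]
Lemma~\ref{lem2}(b) gives $e\le q^Ke_n$, and $|\tilde u-u^\theta|\le Ce$ because $u$ is Lipschitz. Optimality in Step~3) gives
\begin{equation}\label{step3}
\ip{\omega(\tilde u/\theta')}{\vartheta-\theta'}\le0\qquad\forall\vartheta\in\W .
\end{equation}
All SNR vectors below lie in a fixed bounded set.

\emph{Movement of the stationary points.} Put $\bar s=u^\theta/\theta'$, so that $|\bar s-s^\theta|\le\Delta+Ce$. By \eqref{lin},
$\ip{p^\theta}{u^{\theta'}-u^\theta}\le0\le\ip{p^{\theta'}}{u^{\theta'}-u^\theta}$. Since the derivative of $p_i$ is negative and bounded away from zero on bounded sets,
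\[
\eta|u^{\theta'}-u^\theta|^2\le\ip{p(\bar s)-p^{\theta'}}{u^{\theta'}-u^\theta}\le\ip{p(\bar s)-p^\theta}{u^{\theta'}-u^\theta}.
\]
Consequently,
\begin{equation}\label{move}
|u^{\theta'}-u^\theta|+|s^{\theta'}-s^\theta|\le C(\Delta+e).
\end{equation}
The right sides of \eqref{poly} for $\theta$ and $\theta'$ therefore differ by at most $C(\Delta+e)$. By Hoffman's bound, $e_{n+1}\le C(\Delta+e)$.

\emph{The remaining channel error.} Choose $\theta^*$ for $\theta'$ as in Lemma~\ref{lem2}(c). By \eqref{up}, \eqref{step3}, and \eqref{move},
\[
f_{n+1}\le\ip{\omega^{\theta'}-\omega(\tilde u/\theta')}{\theta^*-\theta'}\le C(\Delta+e)\sqrt{f_{n+1}} .
\]
We have thus shown that
\begin{equation}\label{rem}
f_{n+1}+e_{n+1}^2\le C(\Delta^2+e^2).
\end{equation}

\emph{The gain of the channel step.} Let $F(u)=\sum_i[r_i(u_i,\theta_i')-r_i(u_i,\theta_i)]$. By \eqref{tan} and \eqref{step3},
\[
F(\tilde u)=\ip{\omega(\tilde u/\theta')}{\theta'-\theta}+\sum_i\theta_iB_i(\tilde u_i/\theta_i,\tilde u_i/\theta_i')\ge\eta\Delta^2 .
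\]
On the segment from $\tilde u$ to $u^\theta$, the gradient $\nabla F(u)=p(u/\theta')-p(u/\theta)$ has norm at most $C(\Delta+e)$. Hence
\[
f_n-f_{n+1}=v(\theta')-v(\theta)\ge F(u^\theta)\ge\eta\Delta^2-Ce(\Delta+e)\ge\tfrac\eta2\Delta^2-Ce^2 .
\]
Substituting this bound on $\Delta^2$ into \eqref{rem} gives $f_{n+1}+e_{n+1}^2\le C_1(f_n-f_{n+1})+C_2e^2$, which proves the lemma.

\subsection{Proof of Lemma~\ref{lem4}}\label{app:4}

We first record three facts. The first concerns the marginal rates. By \eqref{rho}, $\alpha_l\le\bar c$. Hence $\nu^+-\nu$, $V(x-Q)$, and $V(x-Q^+)$ all have norm at most $\sqrt{\bar cd}$. Applying \eqref{pi} to the vectors $y^x$ and $y^+$ of Appendix~\ref{app:1}, we obtain
\begin{equation}\label{slow}
|p_k^+-p_k^x|^2\le C\bar c\,d_k,\qquad|p_{k+1}^+-p_k^+|^2\le C\bar c\,(d_k+d_{k+1}).
\end{equation}

The other two facts concern the channel step. For $\theta\in\W$ and $s\ge0$, let $\theta^+$ maximize $J(\vartheta)=\sum_ir_i(\theta_is_i,\vartheta_i)$ over $\W$, and put $\bar s=\theta s/\theta^+$. Then $\theta^+$ also maximizes $\ip{\omega(\bar s)}\cdot$ over $\W$.

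The function $J$ is concave and separable, has gradient $\omega(s)$ at $\theta$, and has $i$th second derivative at least $-\kappa_i/\theta_{\min}$. Comparing $\theta^+$ with $\theta+\lambda(\theta^*-\theta)$ gives the second fact: for an optimal $\theta^*$ and a constant $\Lambda$ independent of $s$,
\begin{equation}\label{asc}
\lambda\ip{\omega(s)}{\theta^*-\theta}-\Lambda\lambda^2\le J(\theta^+)-J(\theta)\le\ip{\omega(s)}{\theta^+-\theta},\qquad0<\lambda\le1 .
\end{equation}

Let $G(\theta)=\ip{\omega^*}{\theta^*-\theta}\ge0$, which vanishes exactly on $\W^*$. The third fact is that, for some $\varepsilon_1>0$,
\begin{equation}\label{ident}
|s-s^*|\le\varepsilon_1,\ \ G(\theta)\le\varepsilon_1\quad\Longrightarrow\quad\theta^+\in\W^*,\ \ \bar s_i\ge1\ \ \forall i\in\mathcal C .
\end{equation}
Otherwise, there is a sequence of violations with $s\to s^*$, $\theta\to\tilde\theta\in\W^*$, and $\theta^+\to\tilde\theta^+$. Both limits maximize $\sum_ir_i(\tilde\theta_is_i^*,\vartheta_i)$ over $\W$: the first because the gradient there is $\omega^*$, and the second by continuity. By strict concavity, they agree in each coordinate with $s_i^*>0$. Hence $\bar s\to s^*$. Eventually $\bar s_i>1$ on $\mathcal C$, and at each non-idle control node the largest $\omega_i(\bar s_i)$ is positive and is attained only by competitive links. Then $\theta^+\in\W^*$, a contradiction.

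\emph{Part (a).} The function $\omega$ is Lipschitz. In a good iteration, \eqref{asc} therefore gives
\[
G(\theta(k+1))\le(1-\lambda)G(\theta(k))+\Lambda\lambda^2+C\varepsilon .
\]
Choose $\lambda\in(0,1)$ with $\Lambda\lambda\le\varepsilon_1/3$, and $N_0$ with $(1-\lambda)^{N_0-1}\max_\W G\le\varepsilon_1/3$. Take any $\varepsilon\le\varepsilon_1$ with $C\varepsilon/\lambda\le\varepsilon_1/3$. After $N_0-1$ good iterations, $G\le\varepsilon_1$. By \eqref{ident}, one more good iteration puts $\theta$ in $\W^*$.

\emph{Part (b).} Write $s=s_k^+$, $\theta=\theta(k)$, and $\theta^+=\theta(k+1)$. By \eqref{ident}, $\theta^+\in\W^*$ and $\bar s_i\ge1$ on $\mathcal C$. We apply \eqref{e1} to the optimal triple. Since $p_i$ is decreasing, the last term of \eqref{e1} is at most $\ip{p^+-p^*}{u^x-u^+}$. In a good iteration, $|u^x-u^+|\le C|p^x-p^+|$. With \eqref{slow}, this gives
\begin{equation}\label{loc}
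\Phi_{k+1}-\Phi_k+\gamma d_k\le\sum_i(p_i(s_i)-p_i^*)(\theta_is_i-\theta_i^*s_i^*)+C|s-s^*|\sqrt{\bar cd_k}.
\end{equation}

If $i\notin\mathcal C$, then either $\theta_i=\theta_i^*=\theta_{\min}$ or $s_i^*=0$. In both cases, the $i$th summand equals $\theta_i(p_i(s_i)-p_i^*)(s_i-s_i^*)$, which is at most $-\eta(s_i-s_i^*)^2$.

For the competitive links, note that
\[
\sum_{i\in\mathcal C}(\theta_i^+-\theta_i^*)(\omega_i(\bar s_i)-\omega_i^*)\ge0 .
\]
Indeed, at each non-idle control node, $\theta^+$ maximizes $\ip{\omega(\bar s)}\cdot$, $\theta^*$ maximizes $\ip{\omega^*}\cdot$, and the two allocations agree outside $\mathcal C$. Add this sum to the right side of \eqref{loc}, and add $D(\theta^+)-D(\theta)$ to both sides. With the index $i$ omitted, a competitive link then contributes
\[
T=(p(s)-p^*)(\theta s-\theta^*s^*)+w\Big[\theta^+-\theta-\theta^*\ln\frac{\theta^+}\theta\Big]+(\theta^+-\theta^*)(\omega(\bar s)-\omega^*).
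\]
We have $\theta s=\theta^+\bar s>0$, $\omega'(s)=\kappa s/(1+s)^2$, and $w=s^*\omega'(s^*)$. Substitution gives the identity
\begin{align}
T={}&\theta^+\bar s\,[h(s)-h(s^*)]+\theta^+\big[\omega(\bar s)-\omega^*-\omega'(s^*)(\bar s-s^*)\big]\nonumber\\
&-\theta^*\big[\omega(\bar s)-\omega^*-w\ln(\bar s/s^*)\big]-\theta^*\chi(s),\label{key}
\end{align}
where $h(s)=p(s)-w/s$ and $\chi(s)=s^*(p(s)-p^*)+w\ln(s/s^*)$. We examine the four terms in turn.
\begin{enumerate}
\item The function $s^2h'(s)=w-\kappa s^2/(1+s)^2$ is decreasing and vanishes at $s^*$. So $h$ is maximal at $s^*$, and the first term is nonpositive.
\item Since $\omega''(s)=\kappa(1-s)/(1+s)^3$, the function $\omega$ is concave on $[1,\infty)$. This interval contains $\bar s$ and $s^*$, so the second term is nonpositive.
\item Since $s\omega'(s)$ is increasing, $\omega$ is convex as a function of $\ln s$, with slope $w$ at $s^*$. So the third term is nonpositive.
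\item We have $\chi(s^*)=0$ and $\chi'(s)=(s^*/s)[\omega'(s^*)-\omega'(s)]$. Thus $\chi'(s^*)=0$ and $\chi''(s^*)=-\omega''(s^*)>0$, because $s^*>1$. After decreasing $\varepsilon$ if necessary, $\chi(s)\ge\eta(s-s^*)^2$.
\end{enumerate}
Since $\theta_i^*\ge\theta_{\min}$, summing over all links gives
\[
\Phi_{k+1}+D(\theta^+)-\Phi_k-D(\theta)\le-\gamma d_k-\eta|s-s^*|^2+C|s-s^*|\sqrt{\bar cd_k},
\]
with constants that do not depend on the optimal triple. For small $\bar c$, the last term is at most $\frac\gamma2d_k+\frac\eta2|s-s^*|^2$. This proves \eqref{lyap}.

\subsection{Proof of Lemma~\ref{lem5}}\label{app:5}

By \eqref{e3} and $\ip{\omega^*}{\theta^*-\theta(k)}\ge0$,
\begin{equation}\label{far}
\Phi_{k+1}-\Phi_k\le\ip{\omega_k^+}{\theta^*-\theta(k)}-\theta_{\min}\sum_iB_i(s_i^*,s_{k,i}^+).
\end{equation}
The difference $B_i(s_i^*,s)-\omega_i(s)$ is bounded on $[0,\infty)$, and $\omega_i(s)\to\infty$ as $s\to\infty$. Also, $B_i(s_i^*,\cdot)$ is continuous and vanishes only at $s_i^*$. Hence there is $\eta_1>0$ with
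\[
\theta_{\min}\sum_iB_i(s_i^*,s_i)\ge\eta_1(1+|\omega(s)|)\qquad\text{whenever }s\ge0,\ |s-s^*|\ge\varepsilon .
\]
Let $C_3=\Lambda+\operatorname{diam}\W$, and choose $N$ with $\eta_1N-C_3\sqrt N>H$.

Suppose that the lemma fails for this $N$. Then there is a sequence of parameter choices with $\bar c\to0$, each with a block of $N$ iterations that includes a bad one and decreases $\Phi$ by less than $H$. Number the iterations of each block $0,\dots,N-1$. Summing \eqref{crude} gives $\gamma\sum_kd_k\le NR^*+H$. By \eqref{slow}, we may pass to a subsequence along which all the vectors $p_k^+$ and $p_k^x$ tend to the same $\tilde p\in\prod_i[0,\kappa_i]$.

If some $\tilde p_i=0$, then $\omega_{k,i}^+\to\infty$. By \eqref{crude}, $\Phi_N-\Phi_0\to-\infty$, a contradiction.

Otherwise, all $s_k^+$ and $s_k^x$ tend to one vector $\tilde s$. Since each block includes a bad iteration, $|\tilde s-s^*|\ge\varepsilon$. Summing \eqref{asc} with $\lambda=N^{-1/2}$ gives
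\begin{align*}
\sum_{k<N}\ip{\omega_k^+}{\theta^*-\theta(k)}&\le\sqrt N\big[\ip{\omega(\tilde s)}{\theta(N)-\theta(0)}+\Lambda\big]+o(1)\\
&\le C_3\sqrt N\,(1+|\omega(\tilde s)|)+o(1).
\end{align*}
By \eqref{far}, $\Phi_N-\Phi_0\le(C_3\sqrt N-\eta_1N)(1+|\omega(\tilde s)|)+o(1)$. This is eventually less than $-H$, again a contradiction.

\subsection{Proof of Theorem~\ref{thm3}}\label{app:osc}

\emph{Normalization.} We construct the example with rates $\theta\ln(1+gP/\theta)$, weights $c_n=1$, step-sizes $\alpha_l=1/2$, and one control node with a large channel budget $\beta$. To return to the model of Section~\ref{sec:model}, put $\sigma=(c\beta\ln2)^{-1/2}$. Multiply the channel resources by $1/\beta$, the powers by $\sigma$, the multipliers by $c\sigma$, and the gains by $1/(\sigma\beta)$. This maps the iterates to those of Algorithm~$\mathcal A$ with rates in bits, channel budget~1, $c_n=c$, and $\alpha_l=c/2$.

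The two links have different sources. Link~1 has gain~1 and power budget $b=1/(2K+9)$. Link~2 has gain $1/10$ and power budget~10. Let $\ell$ be the number of multiples of $K$ in $[K+9,\,5K+26]$, and set $\theta_{\min}=\beta^{-\ell-1}$. Initially, the powers are $0$ and $10$, both multipliers are zero, and each link has channel resource $\beta/2$.

\emph{Link 2 stays near its budget.} For this link, put $a=Q-10$. We claim that the disc $|(a,\nu)|\le0.6$ is invariant, whatever the channel allocation is. In the disc, both maximizers are positive, so
\[
\nu^+=[(a+\nu+m_1)/2]^+,\qquad a^+=a-\nu^++m_2,
\]
where $m_1,m_2\in(0,0.1]$ are marginal rates. If $a+\nu+m_1\ge0$, then
\[
(a^+,\nu^+)=\tfrac12(a-\nu,\,a+\nu)+(m_2-m_1/2,\,m_1/2),
\]
whose norm is at most $0.6/\sqrt2+0.12<0.6$. Otherwise $a<0$, $\nu^+=0$, and $a<a^+<0.1$. This proves the claim, so $u_2\in[0.94,1.06]$ at all times.

\emph{The iteration of link 1.} From now on, $Q_n$, $x_n$, $\nu_n$, and $\theta$ refer to link~1, and $n$ is time. Let $X(a;\theta)$ be zero for $a\le-1$, and otherwise the positive root of $X-a=\theta/(\theta+X)$. Then
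\[
x_n=X(Q_n-\nu_n;\theta),\qquad\nu_{n+1}=[\nu_n+(x_n-b)/2]^+,\qquad Q_{n+1}=X(Q_n-\nu_{n+1};\theta).
\]
The defining equation shows that $X(a;\theta)\le\max\{a,0\}+\sqrt\theta$. It also shows that $X(a;\theta)\to\max\{a+1,0\}$ as $\theta\to\infty$, uniformly for bounded $a$. For large $\beta$ and $Q_n\le1$, a channel update at time $n$ sets
\begin{equation}\label{upd}
\theta=\max\{\theta_{\min},\ \beta Q_n/(Q_n+u_2)\}.
\end{equation}

Consider the set of states
\[
\mathcal S=\{\nu=0,\ \ 0\le Q\le\beta^{-1/3},\ \ \theta\ge\beta^{1/3}\},
\]
which contains the initial state. Suppose that link~1 is in $\mathcal S$ at a multiple of $K$, which we rename time~0. We show that it returns to $\mathcal S$ at a later multiple of $K$. Below, $K$ is fixed and $\beta\to\infty$, the estimates are uniform over $\mathcal S$, and $\asymp$ means equality up to factors depending only on $K$.

\emph{Phase 1: overshoot.} Up to errors $o(1)$, the pairs $(Q_n,\nu_n)$ for $n=1,2,3,4$ are
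\[
\Big(\frac{1+b}2,\frac{1-b}2\Big),\quad\Big(\frac12+b,\,1-\frac b2\Big),\quad\Big(\frac{1+5b}4,\frac{5-b}4\Big),\quad\Big(\frac{5b}4,\frac54\Big).
\]
This follows by induction from the limit of $X$. Each listed $Q_n$ is positive, so any channel update in this phase gives $\theta\asymp\beta$. In particular, $Q_2>1/2>5b$ for large $\beta$.

\emph{Phase 2: shutdown.} Let $\bar\nu_n=5/4-(n-4)b/2$. By the choice of $b$, this expression equals~1 at $n=K+8.5$ and~0 at $n=5K+26.5$. Since $b<1/7$, both $Q_4-\nu_4$ and $Q_4-\nu_4+b/2$ are less than $-1$ for large $\beta$. Hence $x_4=Q_5=0$. By induction, $x_n=Q_n=0$ and $\nu_n=\bar\nu_n+o(1)>1$ for $5\le n\le K+8$. This interval contains a channel update, so $\theta=\theta_{\min}$ at time $K+8$.

\emph{Phase 3: slow recovery.} Let $n_1$ be the first multiple of $K$ that is at least $5K+27$. Up to time $n_1$, as long as the allocation in use is $O(1/\beta)$, the upper bound on $X$ gives $x_n,Q_n=O(\beta^{-1/2})$. Consequently, $\nu_n=\bar\nu_n+o(1)$ for $n\le5K+26$, and $\nu_n=0$ afterwards.

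At a channel update with $K+9\le n\le5K+26$, we have $0<\bar\nu_n<1$. So $Q_n>0$, and the old allocation $\theta$ satisfies
\[
\frac\theta{\theta+Q_n}=\nu_n+Q_n-Q_{n-1}=\bar\nu_n+o(1).
\]
Thus $Q_n\asymp\theta$, and \eqref{upd} multiplies $\theta$ by a factor $\asymp\beta$. There are exactly $\ell$ such updates, starting from $\theta=\beta^{-\ell-1}$. By induction, $\theta=O(1/\beta)$ throughout this phase, and $\theta\asymp1/\beta$ just before the update at $n_1$.

\emph{Return.} Since $\nu_{n_1}=0$, we have $Q_{n_1}\ge\theta/(\theta+Q_{n_1})$. Together with the upper bound above, this gives $Q_{n_1}\asymp\beta^{-1/2}$. By \eqref{upd}, the new allocation is $\asymp\beta^{1/2}$. So the state at time $n_1$ is in $\mathcal S$ for large $\beta$.

Fix $\beta$ large enough for all these uniform estimates. The three phases then repeat forever. In each repetition, the power of link~1 exceeds $5b$ and later equals zero, which proves the theorem.

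\end{document}
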